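# The Rate Memory Tradeoff for Small Caches with Linear Placement in Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $(N,K)$ cache network with $N\le K$, the cut set bound $R\ge N(1-M)$ is achievable up to $M=1/K$. Vijith Kumar, Rai and Jacob determined the tradeoff up to $KM=N/(N-1)$ when $K<2N$, an extension that shrinks to a point as $N$ grows. We consider $M=\mu/K$ for any fixed $\mu>1$, with demands in which every file is requested, linear placement and arbitrary delivery. We study the gap $\Delta$ between the optimal rate and the cut set bound as $N\to\infty$. If $K/N$ tends to an integer greater than one or to infinity, we prove that $\Delta\sim\mu\lambda N/K^2$, where $\lambda>0$ solves $\lambda=\mu(1-e^{-\lambda})$. An explicit binary scheme attains this value. If $K/N\to1$, we prove that $\Delta\sim\mu(\mu-1)/K$, so the scheme of Gómez-Vilardebó is asymptotically optimal for every $\mu$. If $K/N$ has a limit strictly between one and two, the same holds up to an explicit value of $\mu$. For every non-integer limit $\alpha$, we determine $\Delta$ within an asymptotic factor $\lceil\alpha\rceil/\alpha$.

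## I. Introduction

Coded caching, introduced by Maddah-Ali and Niesen [1], uses storage at the users to make one broadcast useful to several of them. In the $(N,K)$ cache network, a server holds files $W_1,\dots,W_N$ and reaches $K$ users over a shared link. The cache $Z_k$ of user $k$ is filled before the requests are known. User $k$ then asks for $W_{d_k}$, and the server answers the demand $\mathbf d=(d_1,\dots,d_K)$ with a broadcast $X_{\mathbf d}$. As in [4], we take $N\le K$ and consider the set $\mathbf D$ of demands in which every file is requested.

The files are independent and uniform on $\mathbb F^F$, where $\mathbb F$ is a finite field. Except when counting symbols in Sections II and III, we measure dimensions and entropies in files: dimensions are divided by $F$, and entropies by $F\log|\mathbb F|$. A placement is *linear* if
$$Z_k=\sum_{i=1}^N G_{k,i}W_i ,$$
where the $G_{k,i}$ are linear maps into a space $\mathcal Z_k$ of dimension at most $M$. The broadcast and the decoders may be arbitrary functions. Rate $R$ is achieved if, for all $\mathbf d\in\mathbf D$ and all $k$,
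$$H(X_{\mathbf d})\le R,\qquad H(W_{d_k}\mid Z_k,X_{\mathbf d})=0. \tag{1}$$
Let $R_{\rm lin}(M)$ be the infimum of the rates achieved with linear placement, over all $\mathbb F$ and $F$. We study its distance from the cut set bound,
$$\Delta(M)=R_{\rm lin}(M)-N(1-M).$$

Chen, Fan and Letaief [2] showed that this gap is zero for $M\le1/K$. Gómez-Vilardebó [3] gave a linear scheme achieving
$$M=\frac{N}{Kg},\qquad R=N-\frac{N(N+1)}{K(g+1)},\qquad g=1,\dots,N. \tag{2}$$
Vijith Kumar, Rai and Jacob [4] separated the cases $N\le K\le 2N-1$ (Case I) and $K\ge2N$ (Case II). In Case I, they proved that the segment joining the points $g=N$ and $g=N-1$ is optimal. In Case II, they gave a lower bound for which no matching scheme was known.

Other coded placements appear in [5], [11], and general lower bounds in [7]. Networks with few users were treated by Tian [8], and the linear tradeoff of the $(3,3)$ network was found by Cao and Xu [9]. Exact results under restrictions on the placement were obtained for uncoded placement in [6] and for row-wise placement in [10]. Table I lists the exact results closest to ours.

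| Work | Cache size | Networks | Placement |
|---|---|---|---|
| [2] | $KM\le1$ | $N\le K$ | arbitrary |
| [3], [4] | $1\le KM\le\frac N{N-1}$ | $N\le K\le2N-1$ | arbitrary |
| [10] | $1\le KM\le\frac N{N-1}$ | $N\le K$ | row-wise |
| [6] | all | all | uncoded |
| This paper (leading term of $\Delta$) | any fixed $KM>1$ | $N\to\infty$, $K/N\to1,2,3,\dots$ or $\infty$ | linear |

*Table I: Results on the tradeoff for small caches.*

For $\mu>1$, let $\lambda(\mu)$ be the positive solution of
$$\frac{1-e^{-\lambda}}{\lambda}=\frac1\mu. \tag{3}$$
For $1<\alpha<2$, let $\mu_0(\alpha)>1$ be the solution of
$$\frac1{1-\xi_0}\int_{\xi_0}^1x^{\mu_0}\,dx=\frac12,\qquad \xi_0=\frac2\alpha-1, \tag{4}$$
and put $\mu_0(1)=\infty$. All asymptotic statements refer to the regime
$$N\to\infty,\qquad K\ge N,\qquad K/N\to\alpha\in[1,\infty],\qquad \mu>1\text{ fixed}, \tag{5}$$
and $\Delta$ stands for $\Delta(\mu/K)$. Our contributions are as follows.

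- For $1\le\alpha<2$ and $\mu\le\mu_0(\alpha)$, we show that $\Delta\sim\mu(\mu-1)/K$, which is attained by (2).
- For $\alpha\in\{2,3,\dots\}\cup\{\infty\}$ and every $\mu$, we give a scheme and a matching lower bound. They show that $\Delta\sim\mu\lambda(\mu)N/K^2$.
- For non-integer $\alpha$ and every $\mu$, the same scheme and bound differ by an asymptotic factor of at most $\lceil\alpha\rceil/\alpha$.

Our lower bound keeps an idea from [4]: choose a file with a single requester and bring in the caches one at a time. We do this for many files at once and follow how their images are spread through the joint cache space. Two classical tools are used, the Harder–Narasimhan filtration [14] and the Brascamp–Lieb inequality on a finite group [15]. We prove the forms we need. The scheme uses interference alignment [12] and is written in exterior algebra, as are the storage codes of [13].

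We write $[L]=\{1,\dots,L\}$ and $x^+=\max(x,0)$.

## II. Example networks

The first example shows the quantity behind the lower bound. The second shows the new scheme. Both are binary.

### A. Case I: The $(3,3)$ cache network

Consider the point $(1/2,5/3)$ of (2). File $i$ has six bits $W^{(k)}_{i,P}$, where $k\in[3]$ and $P\subset[3]$ is a pair containing $i$. For each pair $P$, user $k$ stores $\sum_{i\in P}W^{(k)}_{i,P}$.

For the demand $(1,2,3)$, ten transmitted bits reveal the library up to the eight-dimensional space in which

- the six bits $W^{(i)}_{i,P}$ are free;
- $W^{(k)}_{i,\{i,k\}}=0$ for $k\ne i$;
- $W^{(k)}_{i,P}=x_i$ for $k\notin P$, where $x_1+x_2+x_3=0$.

Work in $\mathcal Z_1\oplus\mathcal Z_2\oplus\mathcal Z_3$. Subtract from the cache of user $i$ the contribution of its requested file to all three caches:
$$\psi_i=Z_i-(G_{1,i}W_i,\,G_{2,i}W_i,\,G_{3,i}W_i).$$
For any linear placement, these residuals sum to zero, and user $i$ can compute $\psi_i$ after the broadcast.

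Let $c_k$ be the coordinate of cache $k$ whose pair avoids $k$. On the space above, $\psi_i=x_i(c_1+c_2+c_3)$. The relation among the residuals thus makes one cached bit redundant, and this bit is the gap $1/6$ to the cut set bound. Section IV shows that such redundancy is unavoidable and measures it.

### B. Case II: The $(3,6)$ cache network

Take the complete graph on the 18 vertices $(k,i)\in[6]\times[3]$. File $i$ has one bit on each of the 87 edges that meet the column $[6]\times\{i\}$. For each vertex $v$, user $k$ stores the sum over $i$ of the bit of file $i$ on the edge $\{(k,i),v\}$, with a loop counting as zero. Thus $M=18/87=6/29$.

A demand marks the six vertices $(k,d_k)$. The *star* of $v$ is the set of edges joining $v$ to marked vertices. Restricted to any one file, the stars span a space of dimension 17. The server sends each file modulo this space, at rate $3\cdot70/87=70/29$.

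Let $\eta$ be the indicator vector of the marked vertices. Adding a star to a file that user $k$ did not request changes its cache by a multiple of $\eta$. Both unwanted files therefore occupy the same single dimension. The other 17 dimensions resolve the requested file, as Theorem 1 verifies.

The rate is $420/174$. Memory sharing between the points (2) gives $421/174$.

## III. New caching scheme

**Theorem 1.** *Let $n=NK$, $1\le t\le n$ and $F=\binom nt-\binom{n-K}t$. Over any finite field, a linear scheme achieves*
$$M=\frac1F\binom n{t-1},\qquad R=N(1-M)+\frac{(t-1)M}{K}. \tag{6}$$

*Proof.* Let $\Lambda^t$ be the $t$-th exterior power of the space with basis $e_{k,i}$, $(k,i)\in[K]\times[N]$. Let $\partial_{k,i}:\Lambda^t\to\Lambda^{t-1}$ be contraction with the coordinate $(k,i)$. Let $P_i$ be the projection that deletes the basis monomials containing none of $e_{1,i},\dots,e_{K,i}$. Its image has dimension $F$, and $\partial_{k,i}P_i=\partial_{k,i}$.

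Regard $W_i$ as an element of $P_i\Lambda^t$, and place
$$Z_k=\sum_i\partial_{k,i}W_i\in\Lambda^{t-1}.$$

Given $\mathbf d\in\mathbf D$, put $\eta=\sum_ke_{k,d_k}$ and $\Omega=\eta\wedge\Lambda^{t-1}$. The space $\Omega$ has dimension $\binom{n-1}{t-1}$. Since
$$\partial_{k,i}(\eta\wedge u)=\mathbf 1\{d_k=i\}\,u-\eta\wedge\partial_{k,i}u$$
and $\eta\wedge\eta=0$, every $\omega\in\Omega$ satisfies
$$\eta\wedge\partial_{k,i}P_i\omega=\mathbf 1\{d_k=i\}\,\omega. \tag{7}$$
Every file is requested, so (7) shows that each $P_i$ is injective on $\Omega$.

The server sends $W_i$ modulo $P_i\Omega$ for each $i$. Two libraries with the same broadcast differ by $(P_i\omega_i)_i$ with $\omega_i\in\Omega$. If they also give the same $Z_k$, then (7) yields $\omega_{d_k}=0$. Hence user $k$ can decode. The rate is
$$N-\frac NF\binom{n-1}{t-1}=N-NM\Big(1-\frac{t-1}{n}\Big),$$
which is (6). ∎

**Corollary 1.** *In the regime (5),*
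$$\limsup \frac{K^2}{N}\Delta\le\mu\lambda(\mu),\qquad \limsup K\Delta\le\mu(\mu-1).$$

*Proof.* By memory sharing with $(0,N)$, the gap of any linear scheme with $M\ge\mu/K$ is an upper bound on $\Delta$.

Fix $\lambda'>\lambda(\mu)$ and take $t=\lceil\lambda'N\rceil$. Then
$$\frac{\binom{n-K}t}{\binom nt}=\prod_{r=0}^{t-1}\Big(1-\frac K{n-r}\Big)\to e^{-\lambda'},\qquad \frac{K\binom n{t-1}}{\binom nt}=\frac{Kt}{n-t+1}\to\lambda'.$$
So $KM\to\mu'=\lambda'/(1-e^{-\lambda'})>\mu$, and the gap in (6) is asymptotic to $\mu'\lambda'N/K^2$. Letting $\lambda'\downarrow\lambda(\mu)$ proves the first claim.

The gap in (2) is $N(N-g)/(Kg(g+1))$. Taking $g=\lfloor N/\mu\rfloor$ proves the second. ∎

## IV. New lower bounds

In this section a scheme has linear placement with $\dim\mathcal Z_k=M>0$ for all $k$, and its gap is
$$\delta=R-N(1-M).$$
Requiring equality in the cache size loses nothing. By repetition and padding with zeros, a scheme of cache size at most $\mu/K$ can be given a size $M\le\mu/K$ arbitrarily close to $\mu/K$, at the same rate.

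For a set $S$ of users, write $\mathcal Z_S=\bigoplus_{k\in S}\mathcal Z_k$ and $G_{S,i}=(G_{k,i})_{k\in S}$. Each $\mathcal Z_k$, $k\in S$, is regarded as a subspace of $\mathcal Z_S$.

### A. Families of subspaces

Let $T_1,\dots,T_p$ be subspaces of a finite vector space $\mathcal Z$. For a subspace $Y$, put
$$f(Y)=\frac1p\sum_{i=1}^p\dim(T_i\cap Y).$$
This function is supermodular:
$$f(Y+Y')+f(Y\cap Y')\ge f(Y)+f(Y').$$
For $a>0$, the maximizers of $af(Y)-\dim Y$ are therefore closed under sums. Let $Y(a)$ be the largest one.

**Lemma 1.** *Let $f'$ and $Y'(\cdot)$ belong to a second family in $\mathcal Z$, with $f'\le f\le f'+\tau$. For $a<a'$,*
$$\dim\big(Y(a)+Y'(a')\big)-\dim Y'(a')\le\frac{\tau}{1/a-1/a'}.$$

*Proof.* Write $Y=Y(a)$ and $Y'=Y'(a')$. Let $D$ be the left side, which also equals $\dim Y-\dim(Y\cap Y')$. Then
$$\frac Da\overset{(a)}\le f(Y)-f(Y\cap Y')\le f'(Y)-f'(Y\cap Y')+\tau\overset{(b)}\le f'(Y+Y')-f'(Y')+\tau\overset{(c)}\le\frac D{a'}+\tau .$$
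Here (a) uses the optimality of $Y$, (b) supermodularity, and (c) the optimality of $Y'$. ∎

Taking $f'=f$ shows that $Y(a)$ increases with $a$. It is zero for $a<1$, since $f(Y)\le\dim Y$. For large $a$ it maximizes $f$, and so contains every $T_i$.

Let its distinct values be $0=Y_0\subset\dots\subset Y_\nu$, and let $a_l\ge1$ be the point at which $Y_{l-1}$ is replaced by $Y_l$. By continuity, both spaces are maximizers at $a_l$. Hence
$$a_l\big(f(J)-f(Y_{l-1})\big)\le\dim J-\dim Y_{l-1}\quad\text{for every subspace }J, \tag{8}$$
with equality for $J=Y_l$.

Define a random variable $\zeta$ that equals $a_l$ with probability $\dim(Y_l/Y_{l-1})/\dim\mathcal Z$ and equals $\infty$ otherwise. One may read $1/\zeta$ as the local density of the family. Also define
$$g(a)=\min_Y\Big\{\dim Y+\frac ap\sum_i\big(\dim(T_i+Y)-\dim Y\big)\Big\}. \tag{9}$$
The expression in braces is $\dim Y+a(f(\mathcal Z)-f(Y))$, so $Y(a)$ attains the minimum. The equality case of (8) gives
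$$\frac{\dim Y(a)}{\dim\mathcal Z}=\Pr(\zeta\le a),\qquad \frac{f(\mathcal Z)}{\dim\mathcal Z}=\mathbb E\frac1\zeta,\qquad \frac{g(a)}{\dim\mathcal Z}=\mathbb E\min\Big(1,\frac a\zeta\Big). \tag{10}$$

The next lemma is what allows nonlinear delivery. It is a form of the Brascamp–Lieb inequality for finite groups [15], and the proof is Ball's convolution argument (see [16]).

**Lemma 2.** *Let $\pi_1,\dots,\pi_p$ be linear maps on a finite vector space $\Gamma$, and let $c\ge0$. Among random vectors $\psi$ in $\Gamma$, the quantity*
$$\Theta(\psi)=H(\psi)-c\sum_iH(\pi_i\psi)$$
*is maximized by the uniform distribution on some subspace.*

*Proof.* The maximum $\Theta^*$ exists by compactness. For independent maximizers $\psi$ and $\psi'$,
$$\begin{aligned}H(\psi)+H(\psi')&=H(\psi+\psi')+H(\psi\mid\psi+\psi'),\\ H(\pi_i\psi)+H(\pi_i\psi')&\ge H(\pi_i(\psi+\psi'))+H(\pi_i\psi\mid\psi+\psi').\end{aligned}$$
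Each conditional law of $\psi$ has value at most $\Theta^*$. Thus $2\Theta^*\le\Theta(\psi+\psi')+\Theta^*$, and $\psi+\psi'$ is a maximizer.

Translates and nonzero scalar multiples of maximizers are also maximizers. Take one whose support contains $0$, and add independent copies of all its nonzero scalar multiples. The support of the result contains $0$, and the additive group it generates is a subspace. Sums of more and more independent copies converge in law to the uniform distribution on that subspace. Continuity of $\Theta$ completes the proof. ∎

**Lemma 3.** *Let $\psi_i\in T_i$, $i\in[p]$, be random vectors whose sum is constant. For $0<A\le p$,*
$$H(\psi_1,\dots,\psi_p)\le\sum_iH(\psi_i)-\frac1p\sum_i\int_0^AH\big(\psi_i\bmod Y(a)\big)\,da.$$

*Proof.* Fix $l\in[\nu]$. Put $c_l=1-\min(a_l,A)/p\ge0$ and $\bar T_i=(T_i+Y_{l-1})/Y_{l-1}$. Let $\Gamma$ be the space of tuples in $\bigoplus_i\bar T_i$ with sum zero.

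Let $U$ be a subspace of $\Gamma$, with coordinate projections $U_i$. Applying (8) to the preimage of $\sum_iU_i$ in $\mathcal Z$ gives $\dim\sum_iU_i\ge\frac{a_l}p\sum_i\dim U_i$. Therefore
$$\dim U\le\sum_i\dim U_i-\dim\sum_iU_i\le c_l\sum_i\dim U_i.$$
By Lemma 2, the entropy of any random vector in $\Gamma$, or in a translate of $\Gamma$, is at most $c_l$ times the sum of the entropies of its coordinates.

Write $\psi_i^l=\psi_i\bmod Y_l$ and $\psi^l=(\psi^l_i)_i$. Apply this bound to $\psi^{l-1}$, conditionally on $\psi^l$:
$$H(\psi^{l-1}\mid\psi^l)\le c_l\sum_iH(\psi_i^{l-1}\mid\psi^l)\le c_l\sum_iH(\psi_i^{l-1}\mid\psi_i^l).$$
Now sum over $l$. The claim follows because $\psi_i^0=\psi_i$, $\psi_i^\nu=0$ and
$$\sum_l\min(a_l,A)\,H(\psi_i^{l-1}\mid\psi_i^l)=\int_0^AH\big(\psi_i\bmod Y(a)\big)\,da.\qquad∎$$

### B. The constraint from one demand

Fix $\mathbf d\in\mathbf D$, write $X=X_{\mathbf d}$, and put $\gamma_i=M-H(W_i\mid X)$. By (1),
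$$M\ge H(Z_k\mid X)=H(W_{d_k}\mid X)+H(Z_k\mid X,W_{d_k}).$$
Also, $\sum_iH(W_i\mid X)\ge N-R$. Since every file is requested, we obtain
$$\gamma_i\ge0,\qquad H(Z_k\mid X,W_{d_k})\le\gamma_{d_k},\qquad\sum_i\gamma_i\le\delta. \tag{11}$$

**Lemma 4.** *Let $S=\{j_1,\dots,j_p\}\cup S'$, where user $j_i$ requests $W_i$ and the users in $S'$ request files of index greater than $p$. Let $T_i\subseteq\mathcal Z_S$ be any subspaces with $T_i\supseteq\operatorname{im}G_{S,i}+\mathcal Z_{j_i}$, and let $Y(a)$ belong to this family. Put*
$$\bar m(a)=\frac1p\sum_i\dim\big(\mathcal Z_{j_i}\cap(\operatorname{im}G_{S,i}+Y(a))\big).$$
*Then, for $0<A\le p$,*
$$\int_0^A\big(M-\bar m(a)\big)\,da\le\delta-\sum_{i>p}\gamma_i+\sum_{k\in S'}\gamma_{d_k}. \tag{12}$$

*Proof.* Let $V=(X,W_{p+1},\dots,W_N,Z_{S'})$ and $\psi_i=Z_{j_i}-G_{S,i}W_i\in T_i$. The sum
$$\sum_{i\le p}\psi_i=\sum_{i>p}G_{S,i}W_i-\sum_{k\in S'}Z_k$$
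is a function of $V$. Given $V$, both $W_i$ and $\psi_i$ are functions of $Z_{j_i}$. Consequently,
$$\begin{aligned}
N-H(V)&\overset{(a)}=H(Z_{j_1},\dots,Z_{j_p}\mid V)\\
&\le H(\psi_1,\dots,\psi_p\mid V)+\sum_iH(Z_{j_i}\mid\psi_i,V)\\
&\overset{(b)}\le\sum_iH(Z_{j_i}\mid V)-\frac1p\sum_i\int_0^AH(\psi_i\bmod Y(a)\mid V)\,da\\
&\overset{(c)}\le\Big(1-\frac Ap\Big)\sum_iH(Z_{j_i}\mid V)+\int_0^A\bar m(a)\,da\\
&\le pM-\int_0^A\big(M-\bar m(a)\big)\,da,
\end{aligned}$$
where

- (a) holds because these caches and $V$ determine all the files;
- (b) is Lemma 3, applied for each value of $V$;
- (c) holds because $\psi_i\bmod Y(a)$ determines $Z_{j_i}$ up to an element of $\mathcal Z_{j_i}\cap(\operatorname{im}G_{S,i}+Y(a))$.

On the other hand, (11) gives
$$H(V)\le R+\sum_{i>p}(M-\gamma_i)+\sum_{k\in S'}\gamma_{d_k}.$$
Combining the two bounds proves (12). ∎

### C. Adding the users one at a time

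For a continuous function $\beta\ge0$ on $[0,1]$, define
$$\Phi(\beta)=\int_0^1\exp\Big(-\int_u^1\frac{\beta(x)}x\,dx\Big)\,du.$$
This quantity decreases as $\beta$ increases.

The next theorem is the common source of our lower bounds. It uses $L$ of the users. Among them, $q$ files have one requester each, and every other file has at most $\ell$.

**Theorem 2.** *For every $C>0$ and $0<\varepsilon\le1$, there are integers $p$ and $L_0$ with the following property. Let $q,\ell,L$ be positive integers with*
$$p^2\le q<N,\qquad \max(L_0,q+1)\le L\le\min\big(K,\;q+\ell(N-q)\big),$$
*and put $\xi=q/L$. Consider a scheme with linear placement for which $\ell\delta/M\le C(1-\xi)$. Then there are $b,h\ge0$ with $b+h=\delta/M$ such that*
$$LM\,\Phi(\beta+\varepsilon)\le1+pM,\qquad\text{where}\quad\beta(x)=b+\ell h\,\frac{(x-\xi)^+}{1-\xi}. \tag{13}$$

*Proof.* Put $A=4(C+2)$. Choose $p\ge A$, and then $s_0>p^2$, so that
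$$\frac{C+A^2}{\sqrt p}\le\frac\varepsilon4,\qquad\frac{Ap^2}{s_0-p^2}\le\frac\varepsilon4. \tag{14}$$
We choose $L_0\ge s_0$ in Step 5.

*Step 1: a random family.* Let $\sigma$ be a uniformly random ordering of the users in $[L]$. Independently, let $r_1,\dots,r_p$ be independent and uniform on $[p]$. For $p^2\le s\le L$, put
$$S=\{\sigma(1),\dots,\sigma(s)\},\qquad E_i=\{\sigma((i-1)p+u):1\le u\le r_i\},$$
$$T_i=\operatorname{im}G_{S,i}+\mathcal Z_{E_i}\subseteq\mathcal Z_S .$$
These definitions also make sense when some $r_i=0$. The sizes $r_i$ are random so that deleting one user from $E_i$ barely changes the law of the family.

Call a position in $[s]$ *ordinary* if its user lies in no $E_i$. There are at least $s-p^2$ ordinary positions, and position $s$ is one of them when $s>p^2$. Exchanging the users in two ordinary positions does not change the family.

Let $\zeta_s$ be the variable $\zeta$ of this family, with the randomness of $\sigma$ and the $r_i$ included. Let $g_s(a)$ be the expectation of (9). For $s>p^2$, define
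$$y_s(a)=\mathbb E\dim\big(\mathcal Z_{\sigma(s)}\cap Y(a)\big),\qquad m_s(a)=\frac1p\sum_i\mathbb E\dim\big(\mathcal Z_{\sigma(s)}\cap(T_i+Y(a))\big).$$

*Step 2: a random demand.* For $i\le p$, let $j_i=\sigma((i-1)p+r_i)$ request $W_i$. Let the other users among $\sigma(1),\dots,\sigma(q)$ request $W_{p+1},\dots,W_q$ in order. Let the remaining $K-q$ users, in increasing order of index, request $W_{q+1},\dots,W_N$ cyclically.

This demand lies in $\mathbf D$, and each of $W_{q+1},\dots,W_N$ has at most $\ell$ requesters in $[L]$. Set
$$h=\frac1M\,\mathbb E\sum_{i>q}\gamma_i,\qquad b=\frac\delta M-h.$$
Both are nonnegative by (11), and neither depends on $s$. By hypothesis, $\beta$ is bounded by $C$ and is $C$-Lipschitz.

The demand depends only on the $r_i$ and on $\sigma(1),\dots,\sigma(q)$. Given these, each remaining user of $[L]$ lies in $S$ with probability $(s-q)^+/(L-q)$. The files $W_{p+1},\dots,W_q$ have one requester each, so their net contribution to the right side of (12) is nonpositive. The expectation of that right side is therefore at most $M\beta(s/L)$.

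*Step 3: replacing a requester by an ordinary user.* Fix $i$ and $s>p^2$. Let $T_i'$ and $Y'(\cdot)$ result from replacing $r_i$ by $r_i-1$. This lowers $f$ by at most $M/p$. With $a'=(1+p^{-1/2})a$, Lemma 1 gives
$$\dim\big(\mathcal Z_{j_i}\cap(\operatorname{im}G_{S,i}+Y(a))\big)\le\dim\big(\mathcal Z_{j_i}\cap(T'_i+Y'(a'))\big)+\frac{Ma'}{\sqrt p}.$$

The position of $j_i$ is ordinary for the modified family. In the expectation of the right side, we may therefore replace $j_i$ by $\sigma(s)$. The laws of $r_i-1$ and $r_i$ are at total variation distance $1/p$, and the dimension in question lies in $[0,M]$. Averaging over $i$ gives
$$\mathbb E\,\bar m(a)\le m_s(a')+\frac{Ma'}{\sqrt p}+\frac Mp .$$

Apply Lemma 4 with upper limit $A/(1+p^{-1/2})$, take expectations, and change the variable to $a'$. By Step 2 and (14),
$$\int_0^A\Big(1-\frac{m_s(a)}M\Big)da\le\Big(1+\frac1{\sqrt p}\Big)\beta(s/L)+\frac{A^2}{2\sqrt p}+\frac Ap\le\beta(s/L)+\frac\varepsilon4. \tag{15}$$

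*Step 4: removing one user.* Project $\mathcal Z_S$ along $\mathcal Z_{\sigma(s)}$. This maps the family for $s$ onto the family for $s-1$. It lowers the dimension of any subspace by the dimension of its intersection with $\mathcal Z_{\sigma(s)}$. Using the image of $Y(a)$ as a candidate in (9), we get
$$g_{s-1}(a)\le g_s(a)-y_s(a)-a\big(m_s(a)-y_s(a)\big),$$
that is,
$$m_s(a)\le\Big(1-\frac1a\Big)y_s(a)+\frac{g_s(a)-g_{s-1}(a)}a. \tag{16}$$

The spaces $\mathcal Z_k\cap Y(a)$, $k\in S$, form a direct sum inside $Y(a)$. By the symmetry of the ordinary positions and (10),
$$\frac{y_s(a)}M\le\frac{s}{s-p^2}\Pr(\zeta_s\le a)\le\Pr(\zeta_s\le a)+\frac{p^2}{s-p^2}. \tag{17}$$
For $a<1$, both $y_s(a)$ and $\Pr(\zeta_s\le a)$ vanish.

Define the potential $\kappa_s=\mathbb E\,\kappa(\zeta_s)$, where
$$\kappa(\zeta)=\int_0^A\min\Big(\frac1a,\frac1\zeta\Big)da=\begin{cases}1+\ln(A/\zeta),&\zeta\le A,\\ A/\zeta,&\zeta>A.\end{cases}$$
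By (10), $\int_0^Ag_s(a)\,da/a=sM\kappa_s$. Direct integration also gives
$$\int_0^A\Big(1-\Big(1-\frac1a\Big)\mathbf 1\{\zeta\le a\}\Big)da-\kappa(\zeta)\ge\min(\zeta,A)-1,$$
with equality for $\zeta\le A$.

Insert (16) and (17) into (15), and use $s\kappa_s-(s-1)\kappa_{s-1}=\kappa_s+(s-1)(\kappa_s-\kappa_{s-1})$. By (14), for $s\ge s_0$,
$$(s-1)(\kappa_s-\kappa_{s-1})\ge\mathbb E\min(\zeta_s,A)-1-\beta(s/L)-\frac\varepsilon2. \tag{18}$$

*Step 5: comparison with a differential equation.* Define
$$z(x)=\int_0^1\exp\Big(-\int_u^1\frac{\beta(xv)+\varepsilon}{v}\,dv\Big)du,\qquad c(x)=\frac1{z(x)},\qquad\rho(x)=\kappa(c(x)).$$
Then $z(1)=\Phi(\beta+\varepsilon)$ and $1\le c(x)\le C+2=A/4$. In particular, $\rho=1+\ln(Az)$.

A change of variables gives
$$xz(x)=\int_0^x\exp\Big(-\int_w^x\frac{\beta(v)+\varepsilon}{v}\,dv\Big)dw.$$
Hence $(xz)'=1-(\beta+\varepsilon)z$, and so
$$x\rho'(x)=c(x)-1-\beta(x)-\varepsilon.$$

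The exponent in the definition of $z$ is $C$-Lipschitz in $x$, and hence so is $\rho$. It follows that $x\rho'(x)$ is Lipschitz with constant $C(C+3)$. By the mean value theorem, if $L\ge4C(C+4)/\varepsilon$, then
$$(s-1)\Big(\rho\Big(\frac sL\Big)-\rho\Big(\frac{s-1}L\Big)\Big)\le c(s/L)-1-\beta(s/L)-\frac{3\varepsilon}4. \tag{19}$$

For $1\le c\le A/4$ and all $\zeta\ge1$, we have
$$\min(\zeta,A)\ge c+c\big(\kappa(c)-\kappa(\zeta)\big). \tag{20}$$
For $\zeta\le A$, this is the inequality $\ln w\le w-1$. For $\zeta>A$, it follows from $\kappa\ge0$ and the fact that $w\ge2+\ln w$ for $w\ge4$.

Put $D_s=\kappa_s-\rho(s/L)$. If $s\ge s_0$ and $D_s\le0$, then (20) gives $\mathbb E\min(\zeta_s,A)\ge c(s/L)$. Subtracting (19) from (18) then gives
$$D_{s-1}\le D_s-\frac{\varepsilon}{4(s-1)}.$$
If $D_L\le0$, backward induction would yield
$$D_{s_0-1}\le-\frac\varepsilon4\sum_{s=s_0}^L\frac1{s-1}.$$
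But $D_s\ge-1-\ln A$ for every $s$, and the harmonic series diverges. We can therefore choose $L_0$, depending only on $C$ and $\varepsilon$, so that (19) holds and $D_L>0$ whenever $L\ge L_0$.

Finally, $\kappa$ is a concave increasing function of $1/\zeta$. By Jensen's inequality, $D_L>0$ implies $\mathbb E[1/\zeta_L]>z(1)$. By (10),
$$LM\,\Phi(\beta+\varepsilon)\le LM\,\mathbb E\frac1{\zeta_L}=\frac1p\sum_i\mathbb E\dim T_i\le1+pM.\qquad∎$$

### D. Case I: $1\le\alpha<2$

**Theorem 3.** *In the regime (5), suppose that $1\le\alpha<2$ and $\mu\le\mu_0(\alpha)$. Then*
$$\liminf K\Delta\ge\mu(\mu-1).$$

*Proof.* Suppose not. Then there are constants $\theta<\mu-1$ and $0<\varepsilon\le1$, and schemes for infinitely many $N$, with $KM\to\mu$ and $\delta/M+\varepsilon\le\theta$. We will apply Theorem 2 with $L/K\to1$ and show that
$$\Phi(\beta+\varepsilon)\ge\frac1{\theta+1} \tag{21}$$
for large $N$. Since $pM\to0$, (13) then gives $\mu\le\theta+1$, a contradiction.

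If $\alpha=1$, take $C=2\mu$, $\ell=1$, $q=p^2$ and $L=N$. Then $\beta+\varepsilon\le\theta$, and (21) follows.

If $1<\alpha<2$, take $C=4\mu/(1-\xi_0)$, $\ell=2$, $q=2N-K$ and $L=K$. Then $\xi\to\xi_0$, and
$$\beta+\varepsilon\le\theta+h\chi,\qquad\chi(x)=\frac{2(x-\xi)^+}{1-\xi}-1.$$
Jensen's inequality for the density $(\theta+1)u^\theta$ gives
$$\Phi(\beta+\varepsilon)\ge\frac1{\theta+1}\exp\Big(-h\int_0^1\chi(x)x^\theta\,dx\Big).$$
Integration by parts gives
$$(\theta+1)\int_0^1\chi(x)x^\theta\,dx=1-\frac2{1-\xi}\int_\xi^1x^{\theta+1}\,dx.$$
By (4), this is negative for large $N$, because $\theta+1<\mu_0(\alpha)$. This proves (21). ∎

### E. Case II and non-integer ratios

For $b,w\ge0$, put
$$I(b,w)=\int_0^1u^be^{-w(1-u)}\,du.$$
This is $\Phi$ evaluated at the function $b+wx$. The factor $2$ in the next lemma is what separates the two cases.

**Lemma 5.** $I(b,w)\ge I(0,w+2b)$.

*Proof.* Let $u$ have density proportional to $e^{-(w+2b)(1-u)}$ on $[0,1]$. By Jensen's inequality,
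$$\frac{I(b,w)}{I(0,w+2b)}=\mathbb E\,e^{b(\ln u+2-2u)}\ge e^{b\,\mathbb E(\ln u+2-2u)}.$$
The density is nondecreasing, so it is a mixture of uniform densities on intervals $[c,1]$. For each of these,
$$\int_c^1(\ln u+2-2u)\,du=c\,(c-1-\ln c)\ge0.$$
The last exponent is therefore nonnegative. ∎

**Theorem 4.** *In the regime (5),*
$$\liminf K\Delta\ge\frac{\mu\lambda(\mu)}{\lceil\alpha\rceil}\quad\text{if }1<\alpha<\infty,\qquad\qquad\liminf\frac{K^2}N\Delta\ge\mu\lambda(\mu)\quad\text{if }\alpha=\infty.$$

*Proof.* Put $\bar\alpha=\lceil\alpha\rceil$ if $\alpha$ is finite, and $\bar\alpha=K/N$ otherwise. Suppose the claim fails. Then there are $\theta'<\theta<\lambda(\mu)$ and schemes for infinitely many $N$ with $KM\to\mu$ and $\bar\alpha\delta/M\le\theta'$.

Choose $0<\varepsilon\le1$ with $\theta+2\varepsilon<\lambda(\mu)$. Apply Theorem 2 with $C=2\lambda(\mu)$, $q=p^2$ and
$$\ell=\begin{cases}\lceil\alpha\rceil,&\alpha<\infty,\\ \lceil K/(N-q)\rceil,&\alpha=\infty,\end{cases}\qquad L=\min\big(K,\;q+\ell(N-q)\big).$$
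Then $\ell\ge2$, $\ell/\bar\alpha\to1$, $L/K\to1$ and $\xi\to0$. For large $N$, the hypotheses of Theorem 2 hold and $\ell(b+h)\le\theta$.

Since $\beta(x)\le b+\ell hx$, Lemma 5 gives
$$\Phi(\beta+\varepsilon)\ge I(b+\varepsilon,\ell h)\ge I(0,\ell h+2b+2\varepsilon)\ge I(0,\theta+2\varepsilon).$$
The function $I(0,w)=(1-e^{-w})/w$ is strictly decreasing. By (3), the last term is a constant greater than $1/\mu$. This contradicts (13), since $LM\to\mu$ and $pM\to0$. ∎

## V. Comparison with previous bounds

Table II compares the bounds at $M=\mu/K$. The bounds of [4] hold for arbitrary placement, whereas ours assume linear placement.

| Value of $K\Delta$ | Case I | Case II |
|---|---|---|
| Cut set bound [1] | $0$ | $0$ |
| Lower bounds of [4] | $\mu-1$ | $\dfrac{2(\mu-1)}{K+3-2N}$ |
| Scheme of [3], asymptotically | $\mu(\mu-1)$ | $\mu(\mu-1)$ |
| Scheme of Theorem 1, asymptotically | $\mu\lambda N/K$ | $\mu\lambda N/K$ |
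| New lower bound, asymptotically | $\mu(\mu-1)$, for $\mu\le\mu_0(\alpha)$ | $\mu\lambda N/K$, for $\alpha\in\{2,3,\dots,\infty\}$ |

*Table II: The gap to the cut set bound, with $\lambda=\lambda(\mu)$.*

In Case I, the new bound exceeds that of [4] by the factor $\mu$. In Case II with $\alpha>2$, it exceeds it by a factor of order $N$. When $\alpha=\infty$, the new scheme reduces the gap of [3] by a factor of order $K/N$.

Combining Corollary 1 with Theorems 3 and 4 gives the main result.

**Theorem 5.** *Consider the $(N,K)$ cache network with linear placement, arbitrary delivery and demands in $\mathbf D$. Let $N\to\infty$ with $K\ge N$ and $K/N\to\alpha$. Let $M=\mu/K$ with $\mu>1$ fixed.*

1. *If $\alpha=1$, or if $1<\alpha<2$ and $\mu\le\mu_0(\alpha)$, then*
$$R_{\rm lin}(M)=N(1-M)+(1+o(1))\frac{\mu(\mu-1)}K,$$
*and the scheme of Gómez-Vilardebó attains this rate.*

2. *If $\alpha\in\{2,3,\dots\}\cup\{\infty\}$, then*
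$$R_{\rm lin}(M)=N(1-M)+(1+o(1))\frac{\mu\lambda(\mu)N}{K^2},$$
*and the scheme of Theorem 1 attains this rate.*

3. *If $\alpha$ is finite and not an integer, then*
$$\frac{\mu\lambda(\mu)}{\lceil\alpha\rceil}\le\liminf K\Delta\le\limsup K\Delta\le\frac{\mu\lambda(\mu)}\alpha .$$

**Remark 1.** For example, $\mu_0(4/3)\approx2.69$ and $\mu_0(3/2)\approx1.87$. Some restriction on $\mu$ is necessary when $1<\alpha<2$. Since $\lambda(\mu)<\mu$, the scheme of Theorem 1 beats (2) asymptotically whenever $\mu\ge\alpha/(\alpha-1)$. We do not claim that $\mu_0(\alpha)$ is the exact transition point.

**Remark 2.** When $\alpha=\infty$, the restriction to $\mathbf D$ can be dropped. Any other demand can be served at rate $N-1$ by sending the requested files, and $N-1\le N(1-M)$ for large $N$.

## VI. Conclusions

For linear placement in large networks, we found the leading term of the gap to the cut set bound at every cache size $M=\mu/K$, provided that $K/N$ tends to an integer or to infinity. With one user per file, the scheme of Gómez-Vilardebó is asymptotically optimal throughout this range. With two or more users per file, the gap is $\mu\lambda(\mu)N/K^2$, and the scheme of Theorem 1 attains it.

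The results are asymptotic and do not give the corner points of a fixed network. For non-integer ratios outside the range of Theorem 3, a factor $\lceil\alpha\rceil/\alpha$ remains between our bounds. Whether nonlinear placement can improve the leading terms is also open.
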